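# Worst-Case False Edges in Graphical Principal Component Analysis without Weak Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Under dynamic weak separability, the leading principal component scores of a multivariate functional time series create no false edge in its partial correlation graph. We study how much of this property survives without separability, when each node may keep any finite number of linear scores of its own series. For serially independent curves on at least six nodes and static scores that explain a fraction $\gamma$ of the variance at each node, the worst-case unavoidable false partial correlation is exactly $\gamma$. For time series and arbitrary functional filters, it lies between $\sqrt{2\gamma-1}$ and $\gamma$ when $\gamma\ge 1/2$. The upper bounds come from adding independent noise to the scores. With more nodes, the lower bounds persist for Gaussian processes that have a boundedly invertible correlation operator and arbitrarily small true partial correlations. For well-conditioned processes of degree at most $d$ and true partial correlations at most $\rho$, the worst case is of order $\gamma d\rho^2$, provided that $d\ge 300/\gamma$ and $d\rho^2\le\gamma$.

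## 1 Introduction

Functional principal component analysis (FPCA) replaces a random curve by a finite vector of scores. When curves are recorded at several sites and on successive days, they form a multivariate functional time series (MFTS), and the scores have two jobs. They should reconstruct the curves, which under serial dependence calls for the dynamic FPCA of Hörmann et al. (2015). They should also reflect which sites interact directly, as described by a partial correlation graph (Dahlhaus, 2000).

Qiao et al. (2019) estimated a functional graphical model from the precision matrix of truncated scores. Zapata et al. (2022) linked the graph of the scores to that of infinite-dimensional curves through a separability condition. Tan et al. (2024) introduced the more general dynamic weak separability for MFTS. Under it, one set of scores does both jobs: the reconstruction is optimal among common filters, and no truncation creates an edge that is absent from the graph of the curves. Guo et al. (2026) have since obtained the optimal reconstruction without separability. This leaves the question of whether the graphical conclusion also extends, at least approximately.

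It is known that a given reduction can change a graph. Han et al. (2014) showed this for averages and principal components of groups of variables. Zhao et al. (2022) gave a functional example in which an edge appears and disappears as the truncation level grows, and a recent preprint (arXiv:2612.31809) examines the effect of projection numerically. These examples concern particular scores, so they do not exclude that more scores, or better chosen ones, make the false edges negligible. Indeed, more scores suffice under the Hilbert–Schmidt assumption of Waghmare et al. (2023); see Section 2.2. We know of no published lower bound on the strength of false edges that is uniform over the choice and the number of scores.

This article makes three contributions. First, we give a Gaussian process on four nodes for which all finite systems of node-wise linear scores that explain most of the variance have a false partial correlation close to one. On six or more nodes we find the worst-case trade-off between explained variance and false edges. It is exact for independent curves with static scores, and nearly exact for dynamic scores when the explained fraction is high. Second, we show that, if more nodes are allowed, the same lower bounds hold with an invertible correlation operator and arbitrarily weak true edges. Third, for well-conditioned processes with large degree and weak edges, we find the worst case up to absolute constants. Two of the proofs borrow classical ideas from operator theory: the unilateral shift has no exhausting sequence of almost invariant finite-dimensional subspaces (Halmos, 1968), and a Hilbert space holds many orthogonal copies of itself (cf. Cuntz, 1977).

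Section 2 sets up score systems and false edges, and Section 3 states the results. Section 4 illustrates them, and Section 5 discusses their scope. All proofs are in the Supplementary Materials at the end of the article.

## 2 A Framework for Scores and False Edges

Let $\boldsymbol\varepsilon_j=(\varepsilon_{1j},\dots,\varepsilon_{pj})^T$, $j\in\mathbb Z$, be a zero-mean weakly stationary MFTS with a spectral density, where $\varepsilon_{ij}\in L^2[0,1]$ and $0<\mathbb E\|\varepsilon_{ij}\|^2<\infty$. Scalar random variables carry the covariance inner product. Write $H_i$ for the closed linear span of $\{\langle\varepsilon_{ij},\varphi\rangle: j\in\mathbb Z,\ \varphi\in L^2[0,1]\}$. For operators, $\|\cdot\|$ is the operator norm.

### 2.1 Graphical Model and Dynamic Weak Separability

Let $V=(V_1,\dots,V_p)$ be closed subspaces of a Hilbert space. The partial correlation $\varrho_{ii'}(V)$ is the least $\varrho\geq 0$ such that
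$$|\langle r,r'\rangle|\le\varrho\,\|r\|\,\|r'\|$$
whenever $r$ and $r'$ are residuals of elements of $V_i$ and $V_{i'}$ after projection onto the closed span of the other subspaces. We call $\varrho_{ii'}(H)$ the *true* partial correlation. The edge set $E$ of the MFTS consists of the pairs $i\ne i'$ for which it is positive, as in Tan et al. (2024).

The MFTS is *$c$-regular* if $c^{-1}\sum_i\|h_i\|^2\le\|\sum_i h_i\|^2\le c\sum_i\|h_i\|^2$ for all $h_i\in H_i$, and *regular* if this holds for some $c$. Equivalently, the correlation operator $R$, which is the Gram operator on $\bigoplus_iH_i$, has a bounded inverse. Whenever a family of subspaces has a Gram operator with bounded inverse $\Theta$, block inversion gives
$$\varrho_{ii'}=\|\Theta_{ii}^{-1/2}\Theta_{ii'}\Theta_{i'i'}^{-1/2}\|.\tag{1}$$
This formula is unaffected by bounded invertible changes of coordinates within the nodes.

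Dynamic weak separability requires the spectral density kernel to equal $\sum_k\boldsymbol\eta_k(\theta)\overline{\psi_k(t|\theta)}\psi_k(s|\theta)$, for $p\times p$ matrices $\boldsymbol\eta_k(\theta)$ and orthonormal functions $\psi_k(\cdot|\theta)$. We do not assume it.

Our lower bounds use a simple kind of process. Let $\nu_1\ge\nu_2\ge\cdots>0$ sum to one, and let $\{\varphi_k\}$ be the Fourier basis. A *Gaussian example with eigenvalues $\nu$* is an independent and identically distributed Gaussian sequence with
$$\varepsilon_{ij}(t)=\sum_{k\ge1}\nu_k^{1/2}\zeta_{ijk}\varphi_k(t),\tag{2}$$
where $\{\zeta_{ijk}:k\ge1\}$ is orthonormal for each $i$ and $j$. Its covariance kernels are continuous, and all nodes have the same eigenvalues and eigenfunctions. It can violate separability only through correlations between different components at different nodes.

### 2.2 Score Systems

Give each node a private countable family of unit white-noise series, uncorrelated with one another, across nodes and with the data. A *score series* at node $i$ is the sequence of time shifts of one element of the closed span of $H_i$ and the noises of node $i$. It is *static* if that element involves time $0$ only. A *score system* $\mathcal S$ assigns finitely many score series to each node, with no limit on their number.

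This definition covers static and dynamic principal components, node-specific bases, filters of infinite length, and noisy observations of (2) on a finite grid. The system may be chosen with full knowledge of the law of the process.

Let $V_i$ be the closed span of the score series at node $i$, and let $\hat\varepsilon_{i0}$ be the best linear predictor of $\varepsilon_{i0}$ from $V_i$. The fraction of variance explained and the strength of the strongest false edge are
$$\mathrm{FVE}_i=1-\frac{\mathbb E\|\varepsilon_{i0}-\hat\varepsilon_{i0}\|^2}{\mathbb E\|\varepsilon_{i0}\|^2},\qquad \beta(\mathcal S)=\max_{i\ne i',\ (i,i')\notin E}\varrho_{ii'}(V),$$
where an empty maximum is zero. For $\gamma\in(0,1)$, the *unavoidable false partial correlation* of the MFTS is
$$\beta_*(\gamma)=\inf\{\beta(\mathcal S):\mathrm{FVE}_i\ge\gamma\text{ for all }i\}.$$
We write $\beta_*^{\rm st}(\gamma)$ for the same infimum over static systems.

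There are two familiar situations in which false edges cause no lasting difficulty. Under dynamic weak separability with nonsingular $\boldsymbol\eta_k(\theta)$, Theorems 1 and 2 of Tan et al. (2024) show that the first $K$ dynamic scores have $\beta(\mathcal S)=0$ for every $K$.

Alternatively, suppose that the curves are serially independent and regular, and that $R_0-I$ is compact, where $R_0$ is the correlation operator at one time point. This holds under Assumption 1* of Waghmare et al. (2023). If $P_K$ projects onto the first $K$ principal components of each node, then $I+P_K(R_0-I)P_K\to R_0$ in norm. By (1), $\beta(\mathcal S)\to0$ as $K\to\infty$. In both situations $\beta_*(\gamma)=0$ for every $\gamma$.

## 3 Unavoidable False Edges

### 3.1 A Process on Four Nodes

Let $Z_n,W_n$, $n\ge1$, be independent standard normal variables, and let $\lambda$ be large. Put
$$X_n^\pm=\lambda Z_{n+1}+\sigma_nW_n\pm Z_n,\qquad \sigma_1=1,\qquad\sigma_{n+1}^{-2}=1+\lambda^2\sigma_n^{-2}.\tag{3}$$
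The scores in (2) of the nodes $1^+$ and $1^-$ are the standardized $X_n^+$ and $X_n^-$ with $n$ odd. Those of the nodes $2^+$ and $2^-$ are the ones with $n$ even. The recursion for $\sigma_n$ ensures that neither $(1^+,1^-)$ nor $(2^+,2^-)$ is an edge.

**Theorem 1.** *Let $\delta\in(0,1)$ and $\lambda=200/\delta$, and let the eigenvalues $\nu$ be arbitrary. For the Gaussian example defined by (3), every score system satisfies*
$$\beta(\mathcal S)\ge2\bar\gamma-1-\delta,$$
*where $\bar\gamma$ is the average of $\mathrm{FVE}_i$ over the four nodes.*

Part A.5 contains the proof. The variables $X_n^+$ and $X_n^-$ are almost collinear, and their common part is carried by the small difference $X_{n+1}^+-X_{n+1}^-$. To remove their correlation, one must keep both variables of the next pair with high precision, and this recreates the problem one step further on. The theorem shows that rotating, filtering or perturbing the scores does not end this regress.

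### 3.2 The Worst-Case Trade-off

Let $B_p(\gamma)$ be the supremum of $\beta_*(\gamma)$ over all MFTS with $p$ nodes. Let $B_p^{\rm st}(\gamma)$ be the supremum of $\beta^{\rm st}_*(\gamma)$ over the serially independent ones.

**Theorem 2.** *Let $\gamma\in(0,1)$ and $p\ge6$.*

*(a) $B_p^{\rm st}(\gamma)=\gamma$.*

*(b) $\sqrt{(2\gamma-1)_+}\le B_p(\gamma)\le\gamma$. Moreover, $B_p(\gamma)\ge\gamma/4$ if $p\ge4+\lceil2/\gamma\rceil$.*

*The lower bounds remain valid when the suprema are restricted to Gaussian examples.*

The upper bounds are proved in Part A.2 and the lower bounds in Part A.5. For the upper bounds we *dilute* ordinary principal component scores with independent noise, making no use of the graph. Part (a) says that no static system does better in the worst case. In part (b), the two bounds differ by at most $(1-\gamma)^2/\gamma$ when $\gamma\ge1/2$, so filters help little at the usual levels of explained variance.

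### 3.3 Regular Processes with Weak Edges

In (3) the innovation variances $\sigma_n^2$ tend to zero, so the relations among the nodes become nearly deterministic. The next result shows that this feature is not needed.

**Theorem 3.** *Let $\delta\in(0,1)$, and let the eigenvalues $\nu$ be arbitrary. There is a regular Gaussian example, whose number of nodes depends only on $\delta$, such that every true partial correlation is at most $\delta$ and*
$$\beta_*(\gamma)\ge2\gamma-1-\delta\qquad\text{for all }\gamma\in(0,1).$$
*If $\nu_1\ge1-\delta^2/6$, the same example also satisfies $\beta_*^{\rm st}(\gamma)\ge\gamma-\delta$ and $\beta_*(\gamma)\ge\sqrt{(2\gamma-1)_+}-\delta$.*

See Part A.5 for the proof. Thus all true partial correlations can be below $0.01$, while every score system that explains $95\%$ of the variance at each node has a false one above $0.9$.

### 3.4 Well-Conditioned Processes of Bounded Degree

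The condition number in Theorem 3 grows as $\delta$ decreases. We now fix it. Let $\mathcal P(d,\rho)$ be the class of $3$-regular MFTS, with any number of nodes, whose graph has maximum degree at most $d$ and whose true partial correlations are at most $\rho$.

**Theorem 4.** *There are absolute constants $0<c<C$ such that, for $\gamma\in(0,1)$, $d\ge300/\gamma$ and $0<d\rho^2\le\gamma$,*
$$c\,\gamma d\rho^2\le\sup_{\mathcal P(d,\rho)}\beta_*(\gamma)\le C\,\gamma d\rho^2.$$
*For every choice of eigenvalues $\nu$, some Gaussian example in $\mathcal P(d,\rho)$ satisfies the lower bound.*

The proof is in Part A.6. Dilution is again optimal, now up to a constant factor. For $\rho=\sqrt{\gamma/d}$, the true edges tend to zero as $d$ grows, while a false edge of order $\gamma^2$ remains.

## 4 Illustration

Consider (3) with distinct eigenvalues, and keep the first $K$ principal components at each node. These are the $X_n^\pm$ with $n\le2K$. Given the scores of nodes $1^\pm$, the variable $Z_{2K}$ has residual variance $\sigma_{2K}^2$, and nothing is learned about $Z_{2K+1}$. The false partial correlation between $X_{2K}^+$ and $X_{2K}^-$ is therefore
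$$\frac{\lambda^2}{\lambda^2+2\sigma_{2K}^2}.$$
For $\lambda=10$ it is about $0.9998$ at $K=1$. It increases to one with $K$, although the true value is zero.

Table 1 evaluates the bounds, which apply to all score systems. The first column is the $80\%$ level used in the data analysis of Tan et al. (2024).

**Table 1.** Worst-case unavoidable false partial correlation, rounded down.

| | $\gamma=0.80$ | $0.90$ | $0.95$ | $0.99$ |
|---|---|---|---|---|
| Four nodes, any eigenvalues, any filters: lower bound | 0.600 | 0.800 | 0.900 | 0.980 |
| Six nodes, any filters: lower bound | 0.774 | 0.894 | 0.948 | 0.989 |
| Upper bound, exact for independent curves on six nodes with static scores | 0.800 | 0.900 | 0.950 | 0.990 |

## 5 Discussion

The two conclusions that Tan et al. (2024) draw from dynamic weak separability depend on it to very different degrees. Optimal reconstruction holds without it (Guo et al., 2026). The absence of false edges can fail by almost the largest possible amount, even for Gaussian curves with identical marginal covariances and for the best node-wise linear scores. Some assumption on the cross-covariances, such as separability or compactness, is therefore needed even for an approximate statement.

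These are worst-case results about the population graph of a single score system. They do not say that the true graph cannot be estimated. If one fixes $K$ components at the two nodes under study and conditions on $K'$ components at the others, the partial covariances converge to the true ones as $K'\to\infty$. What can fail is the use of the same finite scores in both roles. Nonlinear scores and scores that mix several nodes are outside our framework.

The exact value of $B_p(\gamma)$ remains open. We have also not optimized the constants, or the number of nodes in Theorem 3, which is very large in our proof.

## Supplementary Materials

### A.1 Reduction to a Single Frequency

Consider a Gaussian example, and drop the time index from variables at time $0$. Let $\mathcal G_i$ be the complex closed span of the time-$0$ variables of node $i$, including its private noises. Let $\mathcal G$ be the closed span of all the $\mathcal G_i$. A *slice* is a family of finite-dimensional subspaces $V_i\subset\mathcal G_i$. For a slice, put
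$$\gamma_i=\sum_k\nu_k\|\operatorname{proj}_{V_i}\zeta_{ik}\|^2.$$

**Lemma 1.** *A score system for a Gaussian example determines slices $V(\theta)$, $\theta\in[-\pi,\pi]$, such that $\mathrm{FVE}_i=(2\pi)^{-1}\int\gamma_i(\theta)\,d\theta$ and, for almost every $\theta$, $\varrho_{ii'}(V(\theta))\le\beta(\mathcal S)$ at all non-edges. For a static system the slice does not depend on $\theta$.*

*Proof.* Complexification changes neither projections nor partial correlations. Variables at different times are orthogonal, so the Fourier transform identifies the span of all variables with $L^2(d\theta/2\pi;\mathcal G)$. The time shift becomes multiplication by $e^{\mathrm i\theta}$, and time-$0$ variables become constant functions. Each score at node $i$ becomes a $\mathcal G_i$-valued function. Let $V_i(\theta)$ be the span of their values.

We use the following theorem (Helson, 1964; Bownik, 2000). For $v_1,\dots,v_n\in L^2(d\theta/2\pi;\mathcal G)$, the closed span of the functions $e^{\mathrm ij\theta}v_k(\theta)$ consists of all $v$ with $v(\theta)\in\operatorname{span}\{v_k(\theta)\}$ almost everywhere, and the projection onto it acts pointwise. The formula for $\mathrm{FVE}_i$ follows.

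Fix a non-edge. Let $r(\theta)$ and $r'(\theta)$ be the residuals of two combinations, with rational complex coefficients, of the scores at its two nodes. Suppose that $|\langle r(\theta),r'(\theta)\rangle|>\beta(\mathcal S)\|r(\theta)\|\|r'(\theta)\|$ on a set of positive measure. Restrict both functions to that set, normalize them pointwise and align their phases. The resulting residuals have correlation above $\beta(\mathcal S)$, a contradiction. There are countably many such combinations and they are dense, which proves the claim. ∎

### A.2 Dilution

Take any MFTS and $\gamma<\gamma'<1$. Choose $K$ so that the first $K$ static principal components explain a fraction at least $\gamma/\gamma'$ of the variance at each node. Let $\boldsymbol\xi_{ij}$ be the vector of these scores. It has a spectral density, so some moving average $\boldsymbol\xi^\sharp_{ij}$ of the private noises of node $i$ has the same autocovariances. Define the diluted scores
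$$\sqrt{\gamma'}\,\boldsymbol\xi_{ij}+\sqrt{1-\gamma'}\,\boldsymbol\xi^\sharp_{ij}.\tag{4}$$
For serially independent curves they can be taken to be static.

Each element of their closed span has the form $\sqrt{\gamma'}v+\sqrt{1-\gamma'}v^\sharp$ with $\|v^\sharp\|=\|v\|$. Its norm is $\|v\|$, and its covariance with the data is $\sqrt{\gamma'}$ times that of $v$. The explained variance is thus multiplied by $\gamma'$, so $\mathrm{FVE}_i\ge\gamma$.

For a pair of nodes, the residual of this element given the other nodes is $r=\sqrt{\gamma'}\tilde v+\sqrt{1-\gamma'}v^\sharp$, where $\tilde v$ is the residual of $v$. Since $\|\tilde v\|\le\|v^\sharp\|$, we have $\|\tilde v\|\le\|r\|$. Residuals at the two nodes therefore satisfy
$$|\langle r,r'\rangle|=\gamma'|\langle\tilde v,\tilde v'\rangle|\le\gamma'\|r\|\|r'\|.$$
Letting $\gamma'\downarrow\gamma$ proves the upper bounds in Theorem 2.

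### A.3 A Construction on a Tree

Fix $\delta\in(0,1)$, put $\lambda=100/\delta$, and let $M\ge1$ be an integer. Let $\mathbb T$ be the infinite tree with root $o$ in which every vertex has $M$ children. The children of $o$ carry the labels $1,\dots,M$. The children of a vertex with label $g$ carry the $M$ labels in $\{1,\dots,M+1\}\setminus\{g\}$. Let $\mathbb T_h$ be the infinite set of vertices with label $h$, and let $|\omega|$ be the depth of $\omega$. Define an isometry of $\ell^2(\mathbb T)$ by
$$Ue_\omega=M^{-1/2}\sum_{\omega'\text{ a child of }\omega}e_{\omega'}.$$

Let $Z_\omega,W_\omega$ ($\omega\ne o$) and $W_1,\dots,W_m$ be independent standard normal variables. Write $Z(u)=\sum_\omega u_\omega Z_\omega$, and use the same notation for other families. With numbers $\sigma_n\in(0,1]$ that satisfy
$$\sigma_{n+1}^{-2}=1+\frac{\lambda^2}{M\sigma_n^2},\tag{5}$$
define
$$S_\omega=\lambda Z(Ue_\omega)+\sigma_{|\omega|}W_\omega,\qquad X_\omega^\pm=S_\omega\pm Z_\omega\qquad(\omega\ne o),$$
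$$X_i=\lambda m^{-1/2}Z(Ue_o)+\sigma_0W_i\qquad(i=1,\dots,m).$$

For each label $h$ there are two *twin nodes* $h^\pm$. The scores of $h^\pm$ in (2) are the standardized $X^\pm_\omega$, $\omega\in\mathbb T_h$, ordered by depth. They are orthonormal, because a parent and its child never share a label. There are also $m$ *source nodes*. The first score of source $i$ is the standardized $X_i$, and its other scores are independent of everything else. We use two cases.

- **Case I.** $M=1$. Either $m\ge2$ and $\sigma_0=1$, or $m=0$ and (5) starts from $\sigma_1=1$. The choice $m=0$ gives (3).
- **Case II.** $M=\lceil4\lambda^2/\delta^2\rceil$, $m=2$, and $\sigma_n^2=\sigma^2:=1-\lambda^2/M\ge3/4$ for all $n$. This value is a fixed point of (5).

**Lemma 2.** *The twins $h^+,h^-$ are not adjacent, and no two sources are adjacent. In Case II the process is regular, and its true partial correlations are at most $\delta$.*

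*Proof.* The variable $Z(Ue_o)$ lies in the span of the twin nodes. The residuals of $X_i$ and $X_{i'}$ are therefore the independent variables $\sigma_0W_i$ and $\sigma_0W_{i'}$, so sources are not adjacent.

If $m\ge2$, put $S_o=m^{-1/2}\sum_iX_i$. It has the same form as the other $S_\omega$, and the contrasts of the $X_i$ are independent of all $S_\omega$ and $Z_\omega$. The blocks formed by one $S_\omega$ and the $Z_{\omega'}$ of its children are independent.

Condition on all nodes other than $h^\pm$, and let $\omega\in\mathbb T_h$. The $Z$-variables of the children of $\omega$ are observed, so the residual of $S_\omega$ is $\sigma_{|\omega|}W_\omega$. The $S$-variable of its parent and the $Z$-variables of its siblings are also observed. Hence $\lambda M^{-1/2}Z_\omega$ is observed with noise variance $\sigma_{|\omega|-1}^2$, and by (5) the residual of $Z_\omega$ has variance $\sigma^2_{|\omega|}$. For $m=0$ and $|\omega|=1$, this variance is $1=\sigma_1^2$. All these residuals belong to different blocks. It follows that the residuals of $X_\omega^+$ and $X^-_{\omega'}$ are uncorrelated for all $\omega,\omega'\in\mathbb T_h$.

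In Case II, the linear map from $(Z,W)$ to the $X$-variables is bounded on $\ell^2$, and so is its inverse. The process is therefore regular. Write $s=(x^++x^-)/2$ and $z=(x^+-x^-)/2$, with zero entries at the root. The quadratic form of the precision operator of the $X$-variables, multiplied by $\sigma^2$, is
$$\|s\|^2+\sum_ix_i^2+\langle z,(\sigma^2I+\lambda^2UU^*)z\rangle-2\lambda\langle Us,z\rangle-2\lambda m^{-1/2}\sum_ix_i\langle Ue_o,z\rangle .$$
Between a label and itself, the block of $U$ is $0$ and that of $UU^*$ is $I/M$. Between distinct labels, these blocks have norms at most $M^{-1/2}$ and $M^{-1}$. Since $\sigma^2+\lambda^2/M=1$, the diagonal block of the form is $I/2$ at each twin node and $1$ at each source. By (1), every true partial correlation is at most $\lambda M^{-1/2}+\lambda^2/(2M)\le\delta$. ∎

### A.4 Finite Slices Cannot Use the Twin Differences

Fix a slice. Let $\mathcal Y$ be the sum of all its subspaces, and let $\mathcal Y_h=V_{h^+}+V_{h^-}$. Decompose $y\in\mathcal Y$ according to the nodes. Its part in $\mathcal Y_h$ is
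$$y_h=y_h^++y_h^-=X^+(u_h^+)+X^-(u_h^-)+n_h,$$
where $u_h^\pm\in\ell^2(\mathbb T_h)$ and $n_h$ is private noise. Its part at source $i$ is $u_iX_i+n_i'$, where $n_i'$ collects the remaining independent variables of that node. Put
$$a_h=u_h^++u_h^-,\qquad b_h=u_h^+-u_h^-,\qquad a_o=m^{-1/2}\sum_iu_i,\qquad b_o=0,$$
with $a_o=0$ if $m=0$. These pieces form vectors $a,b\in\ell^2(\mathbb T)$. The coefficient of $Z$ in $y$ is
$$c=b+\lambda Ua,$$
and
$$\|y\|^2=\|c\|^2+\sum_{\omega\ne o}\sigma_{|\omega|}^2|a_\omega|^2+\sum_h\|n_h\|^2+\sum_i\big(\sigma_0^2|u_i|^2+\|n_i'\|^2\big).\tag{6}$$
By (6), the decomposition is unique. Thus $a=a(y)$ and $b=b(y)$ are linear maps on the finite-dimensional space $\mathcal Y$.

**Lemma 3.** *In either case, if every twin pair has partial correlation at most $1-\delta$ in the slice, then $\|b(y)\|^2\le\delta\|y\|^2$ for all $y\in\mathcal Y$.*

*Proof.* Let $Q_h$ project onto the span of the subspaces at the nodes other than $h^\pm$, and let $\kappa^2=2/\delta$. Residuals $r,r'$ at the two twins satisfy
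$$\|r-r'\|^2\le2(\|r\|^2+\|r'\|^2)\le\kappa^2\|r+r'\|^2.$$
Define a linear map $F_h:\mathcal Y_h\to\mathcal Y$ by $F_hy_h=(I-Q_h)(y_h^+-y_h^-)$. Changing the sign of $y_h^-$ exchanges $a_h$ and $b_h$, and subtracting a projection onto the other nodes changes neither. Hence
$$a_h(F_hy_h)=b_h(y_h),\qquad\|F_hy_h\|\le\kappa\|(I-Q_h)y_h\|.\tag{7}$$

*Case I.* Let $\alpha$ be the larger of the norms of the maps $y\mapsto a_1(y)$ and $y\mapsto a_2(y)$. It is finite because $\mathcal Y$ has finite dimension. Since $(I-Q_h)y_h=(I-Q_h)y$, (7) gives $\|b_h(y)\|\le\kappa\alpha\|y\|$. For $\{g,h\}=\{1,2\}$, the only child of a vertex of $\mathbb T_g$ lies in $\mathbb T_h$, so
$$\lambda\|a_g\|\le\lambda\|(Ua)_h\|\le\|b_h\|+\|c_h\|\le(\kappa\alpha+1)\|y\|.$$
Thus $\alpha\le1/(\lambda-\kappa)\le2/\lambda$, and $\|b\|^2\le8\kappa^2\lambda^{-2}\|y\|^2\le\delta\|y\|^2$.

*Case II.* Here we count dimensions. We have
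$$\|y\|^2\ge\|c\|^2+\sigma^2\|a\|^2+\sum_h\|n_h\|^2,\qquad\|y_h\|^2=(\lambda^2+\sigma^2)\|a_h\|^2+\|b_h\|^2+\|n_h\|^2.\tag{8}$$
Put $L^2=25/\delta$ and $\tau=\delta^2/100$, so that $(\kappa L)^{-2}=2\tau$ and $\lambda^2\tau=100$. Let $k_h$ be the largest dimension of a subspace of $\mathcal Y_h$ on which $\|y_h\|\le L\|b_h\|$, and let $k=\sum_hk_h$. Let $\mathcal A$ be the map $y\mapsto a(y)$, and let $N$ be the number of eigenvalues of $\mathcal A\mathcal A^*$ that are at least $\tau$.

*Step 1: $\tau k\le2N$.* By (7), $F_h$ is injective on a subspace that attains $k_h$, and $\|a_h(y)\|^2\ge2\tau\|y\|^2$ on its image. The diagonal block of $\mathcal A\mathcal A^*$ on $\ell^2(\mathbb T_h)$ therefore has $k_h$ eigenvalues that are at least $2\tau$. Compress $\mathcal A\mathcal A^*$ to the span of the corresponding eigenvectors for all $h$. This span has dimension $k$, and the compression has trace at least $2\tau k$. Its eigenvalues are at most $\sigma^{-2}\le2$, and at most $N$ of them reach $\tau$. Hence $2\tau k\le2N+\tau k$.

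*Step 2: $k\ge MN/2$.* Let $\mathcal Y'\subset\mathcal Y$ be a subspace of dimension $N$ on which $\|y\|^2\le\|a\|^2/\tau$, and give it the Hilbert norm $\|a(y)\|$. For $h\le M$, consider on $\mathcal Y'$ the quadratic form
$$q_h(y)=2\lambda^2\|a_h\|^2+100\|c_h\|^2+\|n_h\|^2.$$
By (8), $\sum_hq_h(y)\le2\lambda^2\|a\|^2+100\|y\|^2\le3\lambda^2\|a\|^2$. The traces of these $M$ forms sum to at most $3\lambda^2N$, so together they have at most $MN/2$ eigenvalues above $6\lambda^2/M$. Consequently there are subspaces $\mathcal Y'_h\subset\mathcal Y'$, with dimensions summing to at least $MN/2$, on which
$$q_h(y)\le6\mu^2,\qquad\text{where }\mu=\lambda\|a\|/\sqrt M.$$

For $y\in\mathcal Y_h'$ we get $\|a_h\|^2\le3\|a\|^2/M$ and $\|c_h\|\le\mu/4$. Every vertex outside $\mathbb T_h$ has exactly one child in $\mathbb T_h$, so
$$\lambda\|(Ua)_h\|=\lambda\{(\|a\|^2-\|a_h\|^2)/M\}^{1/2}\ge3\mu/4.$$
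It follows that $\|b_h\|\ge\mu/2$, and in particular $y\mapsto y_h$ is injective on $\mathcal Y_h'$. By (8),
$$\|y_h\|^2\le q_h(y)+\|b_h\|^2\le25\|b_h\|^2\le L^2\|b_h\|^2.$$
Thus $k_h\ge\dim\mathcal Y_h'$.

*Step 3.* The two steps give $k\ge M\tau k/4$. Since $M\tau>4$ and $k$ is finite, $k=0$. Hence $L\|b_h\|\le\|y_h\|$ on every $\mathcal Y_h$. Using (8) and $\lambda\|a\|\le\|b\|+\|y\|$, we obtain
$$L^2\|b\|^2\le\sum_h\|y_h\|^2\le\lambda^2\|a\|^2+\|b\|^2+\|y\|^2\le3\|b\|^2+3\|y\|^2.$$
As $3/(L^2-3)\le\delta$, the lemma follows. ∎

**Lemma 4.** *Assume the hypothesis of Lemma 3.*

*(a) For every label $h$, $\varrho_{h^+h^-}\ge\gamma_{h^+}+\gamma_{h^-}-1-2\delta$.*

*(b) Suppose that $2\le m\le10^4/\delta$ and $\nu_1\ge1-\delta$. There are numbers $g_i\in[0,1)$ with $g_i\ge\gamma_i-3\delta$, one for each source, with the following properties. If $m=2$, the partial correlation of the two sources is $\sqrt{g_1g_2}$. For any such $m$, some pair of sources has partial correlation at least $g/\{1+(m-2)g\}$, where $g$ is the second largest $g_i$.*

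*Proof.* (a) Let $u\in\ell^2(\mathbb T_h)$, and let $y$ be in the range of $Q_h$. Then $a_h(y)=0$, so
$$\langle y,Z(Uu)\rangle=\langle b+\lambda Ua,Uu\rangle=\langle b,Uu\rangle.\tag{9}$$
Lemma 3 gives $\|Q_hZ(Uu)\|\le\sqrt\delta\,\|u\|$. Also $Q_hW_\omega=0$ for $\omega\in\mathbb T_h$. Let $\zeta_\omega^\pm$ be the standardized $X_\omega^\pm$. Since $\operatorname{var}X^\pm_\omega\ge\lambda^2$ and $\operatorname{cov}(X_\omega^+,X_\omega^-)=\operatorname{var}X_\omega^\pm-2$,
$$\|Q_h\zeta^\pm(u)\|\le(\sqrt\delta+\lambda^{-1})\|u\|,\qquad|\langle\zeta^+(u),\zeta^-(u')\rangle-\langle u,u'\rangle|\le2\lambda^{-2}\|u\|\|u'\|.\tag{10}$$

Let $J_\pm:V_{h^\pm}\to\ell^2(\mathbb T_h)$ be the contraction that sends $\zeta^\pm(u)+\text{noise}$ to $u$. Then $\gamma_{h^\pm}=\sum_k\nu_k\langle e_k,J_\pm J_\pm^*e_k\rangle$, so
$$\gamma_{h^+}+\gamma_{h^-}\le\|J_+J_+^*+J_-J_-^*\|\le1+\|J_+^*J_-\|.$$
If $J_+^*J_-=0$, there is nothing more to prove. Otherwise, take unit vectors in $V_{h^+}$ and $V_{h^-}$ that attain this norm. Their residuals have norm at most one. By (10), the inner product of the residuals has modulus at least
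$$\|J_+^*J_-\|-2\lambda^{-2}-(\sqrt\delta+\lambda^{-1})^2\ge\|J_+^*J_-\|-2\delta.$$

(b) Write $Z_*=Z(Ue_o)$. The first score of source $i$ is $\zeta_{i1}=\sqrt r Z_*+\sqrt{1-r}\,W_i$, where $r=\lambda^2/(\lambda^2+m\sigma_0^2)\in[1-\delta,1)$. Let $\pi_i=\|\operatorname{proj}_{V_i}\zeta_{i1}\|^2$, so that $\pi_i\ge\gamma_i-\delta$.

Elements of $V_i$ that are orthogonal to this projection are orthogonal to $\zeta_{i1}$, and hence to all other nodes. They can be ignored. If $\pi_i>0$, the normalized projection equals $\sqrt{r\pi_i}\,Z_*$ plus an error of variance $1-r\pi_i$, which is orthogonal to $Z_*$ and to all other nodes.

Apply (9) with $u=e_o$ to the span of the subspaces at the twin nodes, on which $a_o=0$. It shows that the residual of $Z_*$ given this span has variance $v\ge1-\delta$. After this span is removed, the sources follow a one-factor model with signal-to-noise ratios $s_i=vr\pi_i/(1-r\pi_i)$. Put
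$$g_i=s_i/(1+s_i)\ge vr\pi_i\ge\gamma_i-3\delta.$$

Order the sources so that $s_1\ge s_2\ge\cdots$, and let $s=\sum_{i\ge3}s_i$. Conditioning on the sources $3,\dots,m$ divides the variance of the factor by $1+s$. Therefore
$$\varrho_{12}^2=\frac{s_1}{1+s+s_1}\cdot\frac{s_2}{1+s+s_2}.$$
For $m=2$ this equals $g_1g_2$. In general, both factors are at least $s_2/\{1+(m-1)s_2\}=g_2/\{1+(m-2)g_2\}$. ∎

### A.5 Proofs of Theorems 1–3

Take the construction in either case, and a score system with $\beta=\beta(\mathcal S)$. The inequalities (11)–(14) below are immediate if $\beta>1-\delta$. Otherwise, Lemmas 1 and 2 allow us to apply Lemma 4 at almost every frequency. Integrating Lemma 4(a) gives
$$\beta\ge\mathrm{FVE}_{h^+}+\mathrm{FVE}_{h^-}-1-2\delta\quad\text{for every }h.\tag{11}$$

Now suppose that $\nu_1\ge1-\delta$ and that $\mathrm{FVE}_i\ge\gamma$ at every source. Let $m=2$. For a static system the slice is constant, and Lemma 4(b) gives
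$$\beta\ge\gamma-3\delta.\tag{12}$$
For a general system, $g_1+g_2\le1+g_1g_2\le1+\beta^2$. Thus $\gamma_1(\theta)+\gamma_2(\theta)\le1+\beta^2+6\delta$ almost everywhere, and integration gives
$$\beta^2\ge2\gamma-1-6\delta.\tag{13}$$

Finally, let $m=\lceil2/\gamma\rceil$ and $\delta<\gamma/6$ in Case I. On a set of frequencies of positive measure, the average of $\gamma_i(\theta)$ over the sources is at least $\gamma$. The average of the $g_i$ is at most $1/m+g$, so $g\ge\gamma/2-3\delta$ on that set. The function $x\mapsto x/\{1+(m-2)x\}$ is increasing and $(m-2)\gamma/2\le1$. Hence
$$\beta\ge\gamma/4-3\delta/2.\tag{14}$$

For Theorem 1, take Case I with $m=0$ and with $\delta/2$ in place of $\delta$, and average (11) over $h=1,2$.

For the lower bounds in Theorem 2, take Case I, which has $4+m$ nodes, and let $\delta\downarrow0$ in (12)–(14). Larger values of $p$ are reached by adding independent nodes, whose scores do not affect the other partial correlations.

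For Theorem 3, take Case II with $\delta^2/6$ in place of $\delta$, and apply Lemma 2 and (11)–(13). ∎

### A.6 Proof of Theorem 4

**Upper bound.** Let $G$ be a self-adjoint block operator with $I/3\le G\le3I$. Write $G=\Delta-B$, where $\Delta$ is its block diagonal. Let $\chi(G)$ be the maximum of the squared norms of the block rows of $B$ and of the norms $\|B_{ii'}\|$ at non-edges. We have
$$G^{-1}=\Delta^{-1}+\Delta^{-1}BG^{-1}=\Delta^{-1}+\Delta^{-1}B\Delta^{-1}+\Delta^{-1}BG^{-1}B\Delta^{-1}.$$
The first identity bounds the squared norms of the off-diagonal rows of $G^{-1}$ by $81\chi(G)$. The second bounds its blocks at non-edges by $36\chi(G)$. Thus $\chi(G^{-1})\le81\chi(G)$.

For an MFTS in $\mathcal P(d,\rho)$, (1) gives $\chi(R^{-1})\le9d\rho^2$, so $\chi(R)\le3^6d\rho^2$. The diluted system (4) has Gram operator $G=\gamma'R_K+(1-\gamma')I$, where $R_K$ is the node-wise compression of $R$ to the spans of the undiluted scores. Hence $I/3\le G\le3I$ and $\chi(G)\le\gamma'\chi(R)$. By (1),
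$$\beta(\mathcal S)\le3\chi(G^{-1})\le3^{11}\gamma'd\rho^2.$$
Let $\gamma'\downarrow\gamma$.

**Lower bound.** *Step 1: the process.* Let $m=\lceil148/\gamma\rceil$, so that $2m\le d$. Let $n$ be the largest power of two with $d_0:=2mn\le d$, and put $\rho_0=\min\{\rho,1/(4m\sqrt n)\}$. Then
$$d_0\rho_0^2=\min\{d_0\rho^2,1/(8m)\}\ge d\rho^2/1200.\tag{15}$$
Choose $k_0$ with $\sum_{k>k_0}\nu_k\le1/m$. Let $T$ be the isometry $e_k\mapsto e_{k+k_0}$ of $\ell^2$.

There are three layers of nodes, indexed by $l$ modulo $3$. Each layer has $n$ groups of $m$ nodes. Let $\mathsf H$ be a Sylvester–Hadamard matrix of order $n$. Define a self-adjoint operator $A$ on $\bigoplus_i\ell^2$ as follows. Its block from a node in group $g$ of layer $l$ to a node in group $g'$ of layer $l+1$ is $\rho_0\mathsf H_{g'g}T$, and its blocks within a layer are zero. Then $\|A\|\le2\rho_0m\sqrt n\le1/2$.

Let $(X_{ik})$ be a Gaussian family with covariance $\Gamma=(I-A)^{-1}$. Each block column of $A$ has squared norm at most $d_0\rho_0^2$, and $\Gamma=I+A+A\Gamma A$. Therefore
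$$\tfrac23I\le\Gamma\le2I,\qquad I\le\Gamma_{ii}\le\big(1+\tfrac1{4m}\big)I.\tag{16}$$
The variables $X_{i1},\dots,X_{ik_0}$ are uncorrelated, since $A$ links only indices that agree modulo $k_0$. Standardize them, complete them to an orthonormal basis $\{\zeta_{ik}\}$ of the span of node $i$, and apply (2). By (1) and (16), this Gaussian example lies in $\mathcal P(d,\rho)$. Nodes in the same layer are not adjacent.

*Step 2: an operator inequality.* Fix a slice whose partial correlations at non-edges are at most $\beta$. Represent the elements of $\mathcal G_i$ by their coefficients on the $X_{ik}$ and on the private noises, and extend $A$ by zero on the noises. Let $J_i$ embed $\ell^2$ as the $X$-coefficients of node $i$. Let $P_i$ be the orthogonal projection, in the coefficient space, onto $V_i$. Put $P=\bigoplus_iP_i$, $D=I-P$ and $\Pi_i=J_i^*P_iJ_i$. Let $\bar\Pi_l$ be the average of $\Pi_i$ over layer $l$. It is a positive contraction of finite rank.

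The inverse of the Gram operator $P\Gamma P$ of the slice is the Schur complement
$$\Phi=P-PAP-PA\Sigma AP,\qquad\Sigma=D(I-DAD)^{-1}D,\qquad\tfrac23D\le\Sigma\le2D.$$
Since $\Phi_{ii}\le P_i$, (1) gives $\|\Phi_{ii'}\|\le\beta$ for distinct nodes in the same layer.

Fix a group in layer $l$. The operator $AJ_i$ is the same for all its nodes, and so is $\Omega=J_i^*A\Sigma AJ_i$. For distinct nodes of the group, $\Phi_{ii'}=-P_iJ_i\Omega J_{i'}^*P_{i'}$. Moreover,
$$\|\Omega\|\le2d_0\rho_0^2,\qquad\Omega\ge\tfrac13d_0\rho_0^2\,Y_l,\qquad\text{where }Y_l=T^*(I-\bar\Pi_{l+1})T.$$

Let $O$ be the block row $(\Omega^{1/2}J_i^*P_i)_i$ over the group. Then $\|O^*O\|\le\|\Omega\|+(m-1)\beta$. Also $OO^*=m\,\Omega^{1/2}\Pi\,\Omega^{1/2}$, where $\Pi$ is the average of $\Pi_i$ over the group. Hence $\|\Pi^{1/2}\Omega\Pi^{1/2}\|\le\|\Omega\|/m+\beta$, and
$$\|Y_l^{1/2}\Pi Y_l^{1/2}\|=\|\Pi^{1/2}Y_l\Pi^{1/2}\|\le\eta:=\frac6m+\frac{3\beta}{d_0\rho_0^2}.$$
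The operator on the left is linear in $\Pi$. Averaging over the groups of the layer gives
$$\|\bar\Pi_l^{1/2}Y_l\bar\Pi_l^{1/2}\|=\|Y_l^{1/2}\bar\Pi_lY_l^{1/2}\|\le\eta.\tag{17}$$

*Step 3: a dimension count.* We claim that $\langle e_k,\bar\Pi_le_k\rangle\le6\eta$ for $k\le k_0$ and all $l$. We may assume that $\eta<1/4$. Let $\mathcal F_l(x)$ be the span of the eigenvectors of $\bar\Pi_l$ with eigenvalues above $x>0$. By (17), every unit vector $u\in\mathcal F_l(x)$ satisfies
$$\langle Tu,(I-\bar\Pi_{l+1})Tu\rangle<\eta/x.\tag{18}$$
Taking $x=2\eta$ and using the min–max principle, we find
$$\dim\mathcal F_{l+1}(1/2)\ge\dim\mathcal F_l(2\eta)\ge\dim\mathcal F_l(1/2).$$
The layers form a cycle, so these are equalities. Thus $\mathcal F_l:=\mathcal F_l(1/2)=\mathcal F_l(2\eta)$, and its finite dimension does not depend on $l$.

By (18) with $x=1/2$, each unit vector of $T\mathcal F_l$ has squared distance at most $4\eta$ from $\mathcal F_{l+1}$. The two spaces have equal finite dimension, so the same holds with their roles exchanged. For $k\le k_0$, the vector $e_k$ is orthogonal to the range of $T$. Its projection onto $\mathcal F_{l+1}$ therefore has squared norm at most $4\eta$. On the orthogonal complement of $\mathcal F_{l+1}$ we have $\bar\Pi_{l+1}\le2\eta I$. The claim follows.

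*Step 4: explained variance.* By (16), for $k\le k_0$,
$$\|\operatorname{proj}_{V_i}\zeta_{ik}\|^2\le\|P_iJ_i\Gamma_{ii}e_k\|^2\le2\langle e_k,\Pi_ie_k\rangle+1/m.$$
The average of $\gamma_i$ over all nodes is thus at most $12\eta+2/m$. By Lemma 1, a score system with $\mathrm{FVE}_i\ge\gamma$ for all $i$ must satisfy
$$\gamma\le\frac{74}m+\frac{36\,\beta(\mathcal S)}{d_0\rho_0^2}.$$
Since $74/m\le\gamma/2$, (15) yields $\beta(\mathcal S)\ge\gamma d\rho^2/86400$. ∎
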